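\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\Refx}{Ref}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\IRNI}{IRNI}

\title{Universal graph neural networks from $\Theta(n/\sqrt{\log n})$ individualizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualization refinement node initialization (IRNI) marks $d$ vertices of a graph before a message passing network processes it. Franks, Anders, Kloft and Schweitzer proved that $d=n-1$ gives universality on graphs with $n$ vertices. We determine the optimal value of $d$ up to a constant factor. We construct a polynomial-time refinement for which $d=O(n/\sqrt{\log n})$ suffices, with zero probability of error. Conversely, every way of marking vertices requires $d\geq(1/6-o(1))\,n/\sqrt{\log n}$, even with unlimited computation and constant error probability. The upper bound rests on a compression result: once individualization stops making fast progress, a graph has a short description relative to its color refinement quotient.
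\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) cannot separate graphs that color refinement fails to separate \cite{xu,morris}. Random data augmentations overcome this by adding symmetry-breaking features \cite{murphy,clip,sato,abboud}. Franks, Anders, Kloft and Schweitzer \cite{franks} placed these methods in a common framework, called IRNI. It marks the first $d$ vertices on a random walk down an individualization-refinement (IR) tree. The tree is specified by a refinement and a cell selector. The \emph{depth} $d$ is both the number of marked vertices and the number of added feature dimensions.

Their main theorem \cite[Theorem 4]{franks} states that depth $n-1$ is universal on $n$-vertex graphs whenever the refinement is \emph{compatible}, that is, no finer than color refinement. They obtain smaller depths for 3-connected planar graphs and for almost all graphs. This leaves open how much depth is needed to handle all graphs.

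\paragraph{Our contributions.} We show that the answer is $\Theta(n/\sqrt{\log n})$.
\begin{itemize}
\item We give a polynomial-time instance of IRNI of depth $O(n/\sqrt{\log n})$ with which MPNNs compute every invariant function exactly, on every walk (Theorem~\ref{th:upper}).
\item We prove a matching lower bound for all refinements and selectors. It holds for Boolean functions and every error probability below $1/2$ (Theorem~\ref{th:lower}).
\item Our refinement is not compatible, and we show that this is unavoidable. The best universal depth for compatible refinements lies between $(1/6-o(1))n$ and $(n-1)/2$ (Theorem~\ref{th:compatible}).
\end{itemize}

\paragraph{Why sublinear depth is possible.} A marked vertex can inform the network in two ways. It causes color classes to split, and the choice of its color class can itself convey about $\log n$ bits. For a parameter $D$, we first individualize as long as each step increases a suitable potential by $\Omega(D)$ on average. This takes $O(n/D)$ steps. We then prove that $O(nD)$ bits describe everything color refinement still misses. Finally, we transmit these bits by $O(nD/\log n)$ further choices. The two costs balance at $D=\sqrt{\log n}$.

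\section{Related Work}

The universality of random node features is due to Abboud et al.\ \cite{abboud}. Later work studies approximation rates \cite{gonon}, approximation across graph sizes \cite{nerem}, the sample complexity of individualization schemes \cite{pellizzoni}, and networks that aggregate over nested individualizations \cite{soeteman}. Arvind et al.\ \cite{arvind} study the complexity of finding few vertices whose individualization lets color refinement identify a graph. We know of no earlier sublinear bound on the number of marked vertices needed for universality on all graphs.

The closest quantitative results concern the Weisfeiler--Leman dimension of $n$-vertex graphs. Its upper bound has been lowered from $n/2+O(1)$ \cite{pvv} to $n/4+o(n)$ \cite{kn} and $0.15n+o(n)$ \cite{ss}, and it is linear in the worst case \cite{cfi}. The linear lower bound does not apply here, because our choice of vertices uses information that the Weisfeiler--Leman algorithm does not compute.

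We borrow several tools. Individualizing until degrees become small goes back to Zemlyachenko (see \cite{babai}). Complementing edges between cells and measuring progress by a potential are techniques used in \cite{kn,ss}. We also use Odlyzko's observation that an affine space of dimension $q$ contains at most $2^q$ Boolean vectors \cite{odlyzko}, and the canonization algorithm of Schweitzer and Wiebking \cite{sw}.

\section{Background}

\subsection{Graphs and Color Refinement}

Let $\mathcal G_n$ be the set of simple graphs on $V=\{1,\dots,n\}$ with vertex colors from $\{1,\dots,n\}$. Our lower bounds use only uncolored graphs. Logarithms are binary.

A partition $P$ of $V$ into \emph{cells} is \emph{equitable} if it refines the coloring and, for all cells $X,Y$, the vertices of $X$ all have the same number of neighbors in $Y$. Its \emph{quotient} lists these numbers together with the sizes and colors of the cells. Color refinement computes the coarsest equitable partition, with its cells in a canonical order. We write $P_T$ for the coarsest equitable refinement of $P$ in which all vertices of $T$ are singletons, and $P_u$ for $P_{\{u\}}$.

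For an equitable partition $P$, the \emph{flipped graph} $F$ arises as follows. For each pair of cells $X,Y$, possibly equal, we complement the edges between them if more than half of the possible edges are present. Let $\deg(X,Y)$ be the number of $F$-neighbors in $Y$ of a vertex of $X$. Then
\[
\deg(X,Y)\leq |Y|/2\qquad\text{and}\qquad |X|\deg(X,Y)=|Y|\deg(Y,X).
\]
Vertices in singleton cells are isolated in $F$. The \emph{cell graph} joins $X$ and $Y$ if $\deg(X,Y)>0$. We write $N_F(S)$ for the set of all vertices with an $F$-neighbor in $S$.

The quotient and $F$ together determine $G$. In particular, if $F$ has no edges, the quotient alone determines $G$ up to isomorphism. Every equitable refinement of $P$ is also equitable for $F$, and remains so if we delete all edges between some pairs of cells of $P$.

\subsection{Message Passing Neural Networks}

Given a sequence $\nu=(w_1,\dots,w_d)$ of \emph{marked} vertices, we add $d$ features, the $i$-th being the indicator of $w_i$. The \emph{view} of $(G,\nu)$ is the class of this augmented graph under indistinguishability by color refinement. We use the following standard facts.

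Two augmented graphs that have equitable partitions with the same quotient have the same view. For each prefix of $\nu$, the view determines the quotient of the coarsest equitable partition individualizing that prefix. It also determines the cell of this partition in which each $w_i$ lies. Indeed, in every round the colors computed with more marks determine those computed with fewer.

The output of an MPNN with graph-level readout depends only on the view. Conversely, on a finite set of inputs some MPNN separates all distinct views \cite{xu,morris}. Since a final multilayer perceptron can interpolate finitely many values, MPNNs compute exactly the functions of the view.

\subsection{Individualization Refinement Node Initialization}

We follow the definitions of \cite{franks}. A \emph{refinement} $\Refx$ assigns to $(G,\nu)$, in an isomorphism-invariant way, a coloring in which the marked vertices are singletons. As in \cite{franks}, it need not refine the input coloring. A \emph{cell selector} $\Sel$ invariantly picks a non-singleton color class.

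A random IR walk starts with the empty sequence and repeatedly appends a uniformly random vertex of the selected class. The scheme $d$-$\IRNI(\Refx,\Sel)$ marks the first $d$ vertices of this walk. If the coloring becomes discrete earlier, the sequence is completed in order of color.

A network \emph{$(\delta,\epsilon)$-approximates} $f$ if, for every $G$, its output is within $\epsilon$ of $f(G)$ with probability at least $1-\delta$. A scheme is \emph{universal} on $\mathcal G_n$ if such a network exists for every invariant $f\colon\mathcal G_n\to\mathbb R$ and all $\delta,\epsilon>0$.

\section{Data Augmentation at Optimal Depth}

We first show how to reach a partition on which individualization makes little progress. We then compress the graph relative to this partition, derive universality, and prove the lower bounds. Throughout, $n$ is sufficiently large and
\[
D=\lceil\sqrt{\log n}\,\rceil .
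\]
All implied constants are absolute.

We describe our refinement by a rule that invariantly \emph{offers}, at each step, a set of at least two unmarked vertices. The corresponding refinement gives the offered set the first color, each marked vertex its own color, and all other vertices one further color. The selector takes the first non-singleton class. Whenever the rule specifies nothing, including on sequences it cannot produce, all unmarked vertices are offered. Our arguments hold whichever offered vertex is marked. The \emph{current partition} is the coarsest equitable partition individualizing the vertices marked so far.

\subsection{Stable Partitions}

Call a cell \emph{large} if it has more than $8D$ vertices and \emph{small} otherwise. Define
\[
\Phi(P)=\sum_{X\in P}\Bigl(1+\min(|X|,4D)-\frac{|X|\min(|X|,8D)}{D}\Bigr).
\]
We have $-8n\leq\Phi(P)\leq 2n$. Splitting a cell does not decrease the total contribution of any of the three terms.

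Suppose $Q'$ refines $Q$. For $X\in Q$, let $r_X$ be the number of vertices of $X$ outside a largest cell of $Q'$ contained in $X$. Let $R(Q,Q')$ be the set of these vertices, taken over all large $X$.

\begin{lemma}\label{lem:gain}
If $\Phi(Q')-\Phi(Q)\leq\gamma\leq 2D$, then $Q'$ has at most $\gamma$ more cells than $Q$, and
\[
|R(Q,Q')|=\sum_{X\text{ large}}r_X\leq\gamma,\qquad \sum_{X\text{ small}}|X|\,r_X\leq\gamma D .
\]
\end{lemma}
\begin{proof}
The first term of $\Phi$ counts cells. If all parts of a large $X$ had size below $4D$, the second term would grow by $|X|-4D>\gamma$. So one part has size at least $4D$, and the second term grows by $\sum\min(|X'|,4D)$, summed over the other parts $X'$. This sum is at most $\gamma<4D$, so it equals $r_X$. For small $X$, the third term grows by $(|X|^2-\sum|X'|^2)/D\geq|X|r_X/D$, where now $X'$ ranges over all parts.
\end{proof}

Let $P$ be equitable with flipped graph $F$. A \emph{candidate} is a nonempty set $T$ of at most $D$ vertices from non-singleton cells such that either $|T|=1$, or $T\subseteq N_F(Y)$ for a cell $Y$ with $|N_F(Y)|\leq D^7$. There are at most $n+n(D^7+1)^D=n^{1+o(1)}$ candidates. A candidate is \emph{profitable} if
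\[
\Phi(P_T)-\Phi(P)>D|T|.
\]
We call $P$ \emph{stable} if there are no two disjoint profitable sets of the same size.

\begin{lemma}\label{lem:stabilize}
There is a polynomial-time rule under which every walk reaches a stable current partition within $20n/D$ steps.
\end{lemma}
\begin{proof}
We work in rounds. Suppose that the partition $P$ at the start of a round is not stable. Let $s$ be the least size of two disjoint profitable sets of equal size. Let $\mathcal U$ be the family of all unions of two disjoint profitable sets of size $s$.

For $2s-1$ steps, offer every unmarked $x$ such that $x$ and the vertices marked in this round lie in a common member of $\mathcal U$. This rule is invariant and always offers at least two vertices. At the end, all but one vertex of some member of $\mathcal U$ are marked. Hence a whole profitable set is marked, and $\Phi$ has grown by more than $Ds$. Its total growth is at most $10n$.
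\end{proof}

Call a cell \emph{huge} if it has more than $2D^2$ vertices.

\begin{lemma}\label{lem:structure}
Let $P$ be stable.
\begin{enumerate}
\item[(a)] Each cell $X$ has at most $D$ neighbors in the cell graph, and $\sum_{Y\text{ large}}\deg(X,Y)\leq D$. The maximum degree of $F$ is at most $D^2$.
\item[(b)] In the subgraph of $F$ induced on the huge cells, each component has at most $D$ vertices.
\item[(c)] If a component of the cell graph contains a non-huge cell, then all its cells have size at most $2D^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $u$ \emph{ordinary} if $\Phi(P_u)-\Phi(P)\leq D$. By stability, at most one vertex is not ordinary.

(a) We may assume $|X|\geq2$. Choose an ordinary $u\in X$ and apply Lemma~\ref{lem:gain} to $P,P_u$. The set $N_F(u)\cap Y$ is a union of cells of $P_u$ and occupies at most half of $Y$. Hence $\deg(X,Y)\leq r_Y$, and every neighbor of $X$ is split. This gives the first two bounds. Split cells have size at least two, so the degree of $u$ is at most $D+D^2/2\leq D^2$.

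(b) A component with at least two vertices contains an ordinary $u$. The set $R=R(P,P_u)$ contains $u$ and has at most $D$ vertices. The set $N_F(R)$ is a union of cells of $P_u$, and by (a) it has at most $D^2$ vertices in any huge cell. It therefore misses the largest part of that cell. So all neighbors of $R$ in huge cells belong to $R$, and $R$ contains the component.

(c) Let $K$ be a maximal connected set of huge cells in the given component. Some $Y\in K$ is adjacent to a non-huge cell $X$, so $|Y|\leq D|X|\leq2D^3$. By equitability, each component of $F[\bigcup K]$ meets $Y$. Now (b) gives $|\bigcup K|\leq2D^4$.
\end{proof}

The offers must be invariant, so our encoding must not depend on vertex names. We use the following theorem of Schweitzer and Wiebking \cite{sw}: a canonical form of a vertex-colored hypergraph $(W,H)$ with color classes of size at most $k$ can be computed in time $2^{O(k)}(|W|+|H|)^{O(1)}$.

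\begin{lemma}\label{lem:canon}
For a stable ordered partition $P$, a canonical form of $(G,P)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $V'$ be the union of the non-huge cells. We build a hypergraph on $V'\times\{0,\dots,D\}$ with color classes $X\times\{i\}$. It contains the edges $\{(v,0),(v,i)\}$ for $i\geq1$, and a copy of $F[V']$ on $V'\times\{0\}$. For each component of $F-V'$ and each ordering $c_1,\dots,c_s$ of it, add the hyperedge
\[
\bigcup_{i\leq s}\,(N_F(c_i)\cap V')\times\{i\}.
\]
Label it with the cells of the $c_i$, their adjacency matrix, and the number of components that have an ordering giving this same hyperedge, cell sequence and matrix. Each label is represented by one uniquely colored extra vertex, added to all hyperedges with that label.

Since $s\leq D$ and $D!=n^{o(1)}$, the hypergraph has polynomial size. Its color classes have size at most $2D^2=O(\log n)$, so we can canonize it in polynomial time. From the canonical hypergraph, read off $F[V']$. Then group the labeled hyperedges that differ by a reordering, and attach the recorded number of components for each group. Undoing the flips gives a copy of $(G,P)$ that depends only on its isomorphism type.
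\end{proof}

\subsection{Compression}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:compress}
Given $G$ and a stable ordered partition $P$, one can compute in polynomial time an isomorphism-invariant string of $O(nD)$ bits which, together with the quotient of $P$, determines $G$ up to isomorphism.
\end{lemma}

Its proof occupies this subsection. To \emph{write} an object means to append it to the string. An object is \emph{known} if it is determined by the quotient and by what has been written. We use two polynomial-time encodings.
\begin{itemize}
\item[(E1)] For $0<a\leq m$, a subset of size at most $a$ of a known $m$-element set can be written with $a\log(em/a)+1$ bits, by giving its rank.
\item[(E2)] A $0/1$ vector in a known rational affine space of dimension $q$ can be written with $q$ bits. Indeed, Gaussian elimination finds $q$ coordinates that determine a point of the space.
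\end{itemize}

\paragraph{Reductions.} By Lemma~\ref{lem:canon}, we may work on a canonical copy whose cells are consecutive intervals. Thus $P$ is known, and breaking all ties lexicographically makes the string invariant. It suffices to describe $F$.

Consider a component of the cell graph that consists of huge cells only. Each component of $F$ on these cells meets all of them and has at most $D$ vertices. So there are at most $D$ such cells. We list these components of $F$ by their adjacency matrices and the cells of their vertices. This takes $O(D)$ bits per vertex and determines this part up to a cell-preserving isomorphism. We discard these cells. All remaining cells have size at most $2D^4$.

Next, take one profitable set of each size that occurs, and let $S$ be their union. Then $|S|\leq D^2$, and by stability $S$ meets every profitable set. Write all edges of $F$ incident with remaining cells that meet $S$, using $O(D^8\log n)$ bits, and discard those cells too. Partitions $P_T$ are still computed in the whole graph. We now have
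\begin{equation}\label{eq:stable}
\Phi(P_T)-\Phi(P)\leq D|T|\quad\text{for every candidate $T$ within the remaining cells.}
\end{equation}

Order the remaining cells by non-increasing size. For a large cell $X$, put $\ell(X)=\log(|X|/D)$, so that $3<\ell(X)\leq\log(2D^3)$. A pair $(X,Y)$ is \emph{heavy} if $X$ is large, $Y$ equals $X$ or comes after it, and
\[
\deg(X,Y)>D/\ell(X)^2.
\]
We treat the edges outside and inside heavy pairs separately.

\begin{lemma}\label{lem:light}
The remaining edges of $F$ outside heavy pairs can be written with $O(nD)$ bits.
\end{lemma}
\begin{proof}
Let $A$ be the symmetric adjacency matrix of these edges, with blocks $A[Y',Y]$. We describe a growing family of invariant subspaces of $A$, which confines $A$ to an affine space of dimension at most $nD$.

Process the vertices cell by cell. While processing $u\in X$, call $X$ and all later cells \emph{active}. For each active $Y$ we maintain a known subspace $U_Y\subseteq\mathbb R^Y$ such that
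\begin{equation}\label{eq:inv}
A[Y',Y]\,U_Y\subseteq U_{Y'}\qquad\text{for all active }Y,Y'.
\end{equation}
Initially $U_Y$ consists of the constant vectors.

Let $W_Y$ be the span of the indicators of the parts of $Y$ in $P_u$. Equitability gives $A[Y',Y]W_Y\subseteq W_{Y'}$. Consider the cell graph induced on the active cells with $W_Y\not\subseteq U_Y$. Let $J$ be its component containing $X$, with $J=\emptyset$ if $W_X\subseteq U_X$. Set
\[
m_Y=\dim(U_Y+W_Y)-\dim U_Y,\qquad m_u=\sum_{Y\in J}m_Y.
\]
By \eqref{eq:stable}, Lemma~\ref{lem:gain} applies to $P,P_u$ with $\gamma=D$. In particular $m_u\leq D$. We \emph{absorb} $u$ if $X$ is small or $m_u\geq\ell(X)$, and \emph{skip} it otherwise. One bit records the decision.

\emph{Absorbing.} Replace $U_Y$ by $U_Y+W_Y$ for all $Y\in J$. This preserves \eqref{eq:inv}, since every active neighbor $Y'\notin J$ of $J$ has $W_{Y'}\subseteq U_{Y'}$. Afterwards $U_X$ contains the unit vector $e_u$.

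We write $J$ by a traversal from $X$, using $O(1+|J|\log D)$ bits. For each $Y\in J$, choose $m_Y$ parts whose indicators extend the old $U_Y$ to the new one. Since $U_Y$ contains the constants, we can avoid a largest part. The chosen parts then have total size $\rho\leq r_Y$. Writing $m_Y$, $\rho$, their union and its subdivision takes $\rho\log(e|Y|m_Y/\rho)+O(\log D)$ bits. Using $\log(ez)\leq3\sqrt z$ for $z\geq1$, we get
\[
\rho\log\frac{e|Y|m_Y}{\rho}\leq
\begin{cases}
3\sqrt{\rho|Y|m_Y}\leq 2Dm_Y+2|Y|r_Y/D & \text{if $Y$ is small},\\[3pt]
\rho\,\ell(X)+3\sqrt{\rho Dm_Y}\leq r_Y\ell(X)+3Dm_Y & \text{if $Y$ is large}.
\end{cases}
\]
The second line uses $|Y|\leq|X|$ and $\rho\leq D$. It occurs only when $X$ is large, and then $\ell(X)\leq m_u$. Summing with Lemma~\ref{lem:gain}, absorbing $u$ costs $O(D+Dm_u)$ bits. The sum of $m_u$ over absorbed vertices is at most $n$, so all absorptions cost $O(nD)$ bits.

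\emph{Skipping.} Leave the spaces unchanged. Write each active $Y$ for which the column $A[Y,u]$ is not in $U_Y$, together with that column. Such a $Y$ is adjacent to $X$ and has $W_Y\not\subseteq U_Y$. Its existence also implies $e_u\notin U_X$, by \eqref{eq:inv}. Hence $Y\in J$, and there are fewer than $\ell(X)$ such cells. Since $(X,Y)$ is not heavy, (E1) bounds the cost of each by $O(D/\ell(X)+\log D)$. So skipping costs $O(D)$ bits.

\emph{The remaining freedom.} Consider the known affine space of all real symmetric matrices that
\begin{itemize}
\item have the same row sums as $A$ in every block,
\item satisfy \eqref{eq:inv} after every absorption, and
\item for each skipped $u$ and each $Y$ active at that time, have the written column in position $[Y,u]$, or a column in the current $U_Y$ if none was written.
\end{itemize}
This space contains $A$. For an absorbed $u$, let $L_u$ be the direct sum over $Y\in J$ of the orthogonal complements of the old $U_Y$ in the new $U_Y$. Then $\dim L_u=m_u$.

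Let $E$ be the difference of two matrices in the space, and suppose that $x^{\mathsf T}Ey=0$ for all absorbed $u$ and all $x,y\in L_u$. We claim that $E=0$.

First, at all times $E[Y',Y]U_Y=0$ for active $Y,Y'$. Initially this follows from the row sums. When $u$ is absorbed, let $y\in L_u\cap\mathbb R^Y$. The vector $E[Y',Y]y$ lies in the new $U_{Y'}$. It is orthogonal to the old $U_{Y'}$ by symmetry and induction, and to $L_u$ by assumption. So it is zero.

Now consider any $u$ and any $Y$ active when $u$ is processed. If $u$ is absorbed, then $e_u\in U_X$ gives $E[Y,u]=0$. If $u$ is skipped, then $E[Y,u]$ lies in $U_Y$. It is also orthogonal to $U_Y$, because $E[X,Y]U_Y=0$, so again it is zero. By symmetry this covers all entries and proves the claim.

The affine space therefore has dimension at most $\sum m_u^2\leq nD$, the sum being over absorbed vertices. We finish by (E2).
\end{proof}

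\begin{lemma}\label{lem:heavy}
For each remaining cell $Y$, the edges of all heavy pairs $(X,Y)$ can be written with $O(D|Y|)$ bits.
\end{lemma}
\begin{proof}
Let $Z$ be the union of these cells $X$, which we may assume nonempty. Let $M$ be the adjacency matrix of $F$ with rows $Z$ and columns $Y$. Let $X^*$ be a largest cell in $Z$, and put $\ell=\ell(X^*)$ and $\lambda=2^\ell$.

Each cell $X\subseteq Z$ satisfies $\deg(Y,X)>D|X|/(\ell^2|Y|)$, and these degrees sum to at most $D$. Hence
\begin{equation}\label{eq:sizes}
|Y|\leq\lambda D\leq|Z|\leq\ell^2|Y| ,
\end{equation}
and $Z$ consists of at most $\ell^2$ cells. By (E1), a set of at most $2D$ rows or columns costs $O(D\ell)$ bits. In particular, each column of $M$ costs $O(D\ell)$ bits. This settles the case of bounded $\ell$, so assume $\lambda\geq\ell^8$. Put $t=\lceil\ell^9\rceil$. Since $\ell=O(\log D)$, we have $2t\leq D$.

\emph{Covering the columns.} Let $a=\deg(X^*,Y)$, so that $D/\ell^2<a\leq\deg(Y,X^*)\leq D$. By biregularity, for any subset of $Y$ some vertex of $X^*$ is adjacent to at least an $a/|Y|$ fraction of it. Greedily choose $v_1,\dots,v_h\in X^*$, where
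\[
h=\lceil\ell|Y|/a\rceil\leq2\ell^3|Y|/D,
\]
such that the sets $B_j=N_F(v_j)\cap Y$ cover all but $e^{-\ell}|Y|$ columns. Put
\[
B'_j=B_j\setminus\bigcup_{i<j}B_i,\qquad R_j=R(P,P_{v_j})\cap Z.
\]
Then $|R_j|\leq D$. Write the uncovered columns, all sets $B_j$ and $R_j$, and all submatrices $M[R_j,B'_j]$. This costs $O(D|Y|+hD\ell)=O(D|Y|)$ bits.

For a cell $X\subseteq Z$, the set $X\setminus R_j$ is a cell of $P_{v_j}$ of size at least $|Y|/2$. The set $B_j$ is a union of cells of $P_{v_j}$, and $M[X,B_j]$ has at most $D^2$ ones. So for $x\notin R_j$, the number of ones in $M[x,B_j]$ is at most
\[
2D^2/|Y|\leq c:=2\ell^2D/\lambda .
\]
If $c<1$, all of $M$ is now known. Otherwise call $M[x,B_j]$, for $x\notin R_j$, a \emph{piece}. Divide the indices $j$ into consecutive batches of size $t$, the last possibly shorter. By \eqref{eq:sizes} and $\lambda\geq\ell^8$, there are at most $3|Y|/(\ell^6D)$ batches. A piece, together with its index in the batch, costs at most
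\[
\sigma=O(c\ell)=O(\ell^3D/\lambda)
\]
bits.

\emph{Preparing a batch.} Start with the set $T$ of vertices $v_j$ of the batch. While some $u\in Z$ satisfies $\Phi(P_{T\cup\{u\}})>\Phi(P_T)+2D$, add it to $T$. Since $|N_F(Y)|\leq2D^6$, every nonempty subset of $Z$ of size at most $2t$ is a candidate. Thus $t$ additions would contradict \eqref{eq:stable}. The final partition $Q=P_T$ satisfies
\[
\Phi(Q)-\Phi(P)\leq2Dt,\qquad \Phi(Q_u)-\Phi(Q)\leq2D\quad\text{for all }u\in Z.
\]
The first inequality gives
\[
\sum_{X'\in Q,\ X'\subseteq Z}\min(|X'|,4D)\leq4D\ell^2+2Dt\leq4Dt.
\]
So $Z$ contains at most $t$ large cells of $Q$, which we call \emph{classes}, and at most $8Dt$ other rows. Write the class, if any, of each row. For the rows outside the classes, write all their pieces in this batch. The cost is $O(|Z|\log t+Dt^2\sigma)$.

\emph{Processing a batch.} For each index $j$ of the batch maintain a subspace $L_j\subseteq\mathbb R^{B'_j}$, initially zero. Go through the rows $u$ that lie in classes. Call $j$ \emph{new} for $u$ if $u\notin R_j$ and $M[u,B'_j]\notin L_j$. Write the number of new indices and the pieces $M[u,B_j]$ for them.

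If at least $\ell$ indices are new, call $u$ a \emph{probe}. In this case only, add $M[u,B'_j]$ to the basis of $L_j$ for every new $j$, and write $\Delta(u)=R(Q,Q_u)\cap Z$. Lemma~\ref{lem:gain} gives $|\Delta(u)|\leq2D$.

A probe costs $O(D)$ bits per new index. Over all batches, at most $\sum_j|B'_j|\leq|Y|$ basis vectors are added, so the probes cost $O(D|Y|)$ bits in total. Everything else in one batch costs
\[
O(|Z|\,\ell\sigma+Dt^2\sigma)=O(\ell^6D^2+D^2\ell^{21}/\lambda)=O(\ell^6D^2).
\]
Summed over the batches, this is again $O(D|Y|)$.

\emph{The remaining freedom.} Let $M[u,B'_j]$ be a basis vector of $L_j$. Both $u$ and $v_j$ are singletons of $Q_u$, where $Q$ belongs to the batch of $j$. So $N_F(u)\cap B_j$ is a union of cells of $Q_u$. Consequently, the function
\[
x\longmapsto\langle M[x,B_j],M[u,B_j]\rangle
\]
is constant on each class with $\Delta(u)$ removed. Its values on the classes are thus given by at most $t+2D\leq3D$ real parameters. Over all basis vectors we obtain at most $3D|Y|$ parameters.

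We show by induction on $j$ that the columns $B'_j$ of $M$ are known affine functions of these parameters. If $M[x,B'_j]$ has not been written, then $x$ lies in a class and $M[x,B'_j]\in L_j$. This vector is therefore a known linear function of its scalar products with the basis of $L_j$. These products are
\[
\langle M[x,B'_j],M[u,B'_j]\rangle=\langle M[x,B_j],M[u,B_j]\rangle-\sum_{y\in B_j\setminus B'_j}M[x,y]\,M[u,y].
\]
On the right, the first term is a parameter, the entries $M[u,y]$ have been written, and the entries $M[x,y]$ are covered by induction. So $M$ lies in a known affine space of dimension at most $3D|Y|$, and (E2) applies.
\end{proof}

Summing Lemma~\ref{lem:heavy} over $Y$ and adding Lemma~\ref{lem:light} gives $O(nD)$ bits. Beyond canonization, the encoder uses only greedy choices, color refinement, subset ranking, and rational linear algebra on systems of polynomial size. This proves Lemma~\ref{lem:compress}.

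\subsection{Universality}

It remains to pass the string to the network through the choice of marked vertices.

\begin{theorem}\label{th:upper}
There are a polynomial-time refinement $\Refx$ and a function $d=d(n)=O(n/\sqrt{\log n})$ with the following property, where $\Sel$ selects the first non-singleton class. For every $n\geq2$ and every invariant $f\colon\mathcal G_n\to\mathbb R$, some MPNN with $d$-$\IRNI(\Refx,\Sel)$ outputs $f(G)$ for every $G\in\mathcal G_n$ and every IR walk.
\end{theorem}
\begin{proof}
It suffices to give a rule under which the final view always determines $G$ up to isomorphism. For $n$ below a fixed constant, we offer all unmarked vertices and take $d=n-1$. For larger $n$, let $b=\lfloor(\log n)/2\rfloor$. Choose $k=\Theta(n/D)$ such that $kb$ bits can hold the string of Lemma~\ref{lem:compress} and an integer at most $n$. The rule has three phases of fixed lengths, with total depth
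\[
d=\lceil20n/D\rceil+4k.
\]

\emph{Phase 1: $\lceil20n/D\rceil$ steps.} Apply Lemma~\ref{lem:stabilize}. Let $\tau$ be the time at which it stops, $P$ the stable partition at that time, and $F$ its flipped graph. Offer all unmarked vertices for the rest of the phase. The \emph{message} consists of $\tau$ and the string of Lemma~\ref{lem:compress} for $(G,P)$, padded to $kb$ bits.

\emph{Phase 2: $2k$ steps.} Call a vertex \emph{fresh} if it is unmarked and has no marked $F$-neighbor. If some edge of $F$ has two fresh ends, offer the ends of all such edges. Otherwise offer all unmarked vertices.

Let $Q$ be the current partition after this phase. Call a vertex \emph{narrow} if it is unmarked at this time and its cell in $Q$ has size at most $D^4$. The vertices at $F$-distance exactly $i$ from a given marked vertex form a union of cells of $Q$. By Lemma~\ref{lem:structure}(a), every unmarked vertex within distance two of a marked vertex is therefore narrow.

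Suppose that an edge with fresh ends existed at every step. Then each step turned a fresh vertex into an unmarked neighbor of a marked vertex, and only fresh vertices were marked. So there are at least $2k$ narrow vertices. Otherwise no such edge exists at the end of the phase, and every unmarked vertex that is not isolated in $F$ is narrow.

\emph{Phase 3: $2k$ steps.} There are two cases. The quotient of $Q$, and hence the view, tells them apart.

Suppose there are fewer than $2k$ narrow vertices. Then fewer than $2k$ unmarked vertices are non-isolated in $F$. As long as the flipped graph of the current partition has an edge, offer the first cell incident with an edge. A vertex isolated in $F$ stays isolated in all later flipped graphs, since its cell of $P$ is joined completely or not at all to each cell of $P$. So fewer than $2k$ such steps occur. Afterwards the flipped graph has no edges, and the view determines $G$.

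Suppose there are at least $2k$ narrow vertices. Read the message as $k$ numbers in $\{1,\dots,2^b\}$. Before each of the first $k$ steps, at least $k$ narrow vertices are still unmarked. They lie in at least $k/D^4\geq2^{b+1}$ cells of $Q$. List these cells in canonical order. To transmit the number $i$, offer the unmarked vertices in the $(2i-1)$-th and $2i$-th cells of the list. This is an invariant set of at least two vertices.

The view determines the quotient of $Q$ and the cell of $Q$ containing each marked vertex. Hence it determines the successive lists and the whole message. Given $\tau$, it also determines the quotient of $P$. By Lemma~\ref{lem:compress}, it determines $G$.

Finally, the offer at a given $\nu$ is computed in polynomial time by replaying the rule along $\nu$.
\end{proof}

\subsection{Lower Bounds}

A \emph{marking scheme} of depth $d$ assigns to each graph an arbitrary probability distribution on $V^d$. Every instance of $d$-$\IRNI$ is such a scheme.

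\begin{theorem}\label{th:lower}
Let $\delta,\epsilon<1/2$. Suppose that, with a given marking scheme of depth $d$, every invariant $f\colon\mathcal G_n\to\{0,1\}$ is $(\delta,\epsilon)$-approximated by some MPNN. Then
\[
d\geq\Bigl(\frac16-o(1)\Bigr)\frac{n}{\sqrt{\log n}}.
\]
\end{theorem}
\begin{proof}
A \emph{gadget} consists of $D$ pairs of vertices, with one of the two perfect matchings between any two pairs. There are $2^q$ gadgets, where $q=\binom D2$, and all are $(D-1)$-regular. Take a path of $m=\lfloor n/(2D+1)\rfloor$ hubs, join each hub to all vertices of its own gadget, and add isolated vertices to reach $n$. Varying the gadgets gives a family of $2^{mq}$ graphs.

The hubs are recognized by their degrees. So an isomorphism between members preserves or reverses the path and maps gadgets to gadgets. The number of isomorphism types in the family is therefore at least
\[
\frac{2^{mq}}{2\,((2D)!)^m}=2^{(1-o(1))mq}.
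\]

Given $\nu\in V^d$, make each gadget without a marked vertex one cell, and make all other vertices singletons. This partition is equitable. Its quotient depends only on $\nu$ and on the at most $d$ gadgets that $\nu$ meets. So the family has at most $n^d2^{dq}$ views.

Fix one graph of each isomorphism type. Rounding the output of a network for $f$ gives a Boolean function $g$ on views, and $f(G)$ is the more likely value of $g$ on $G$. Thus $g$ determines $f$ on the family. There must therefore be at least as many views as isomorphism types, which gives
\[
d(\log n+q)\geq(1-o(1))mq.
\]
Since $q\sim(\log n)/2$ and $m\sim n/(2\sqrt{\log n})$, the claim follows.
\end{proof}

We close with compatible refinements. Formally, these are the refinements for which each class of $\Refx(G,\nu)$ is a union of cells of the current partition.

\begin{theorem}\label{th:compatible}
Color refinement with a suitable polynomial-time selector is universal on $\mathcal G_n$ at depth $\lfloor(n-1)/2\rfloor$. Every universal instance of $d$-$\IRNI$ with a compatible refinement has $d\geq(1/6-o(1))n$.
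\end{theorem}
\begin{proof}
For the upper bound, select the first cell $X$ incident with an edge of the current flipped graph. If there is none, select the first non-singleton cell. In the former case, marking $u\in X$ either splits $X$ and another cell, or splits $X$ into at least three parts. So it creates at least two cells. After at most $\lfloor(n-1)/2\rfloor$ steps the flipped graph has no edges, and the view determines $G$.

For the lower bound, let $m=2\lfloor n/6\rfloor$ and $a=\lfloor(n-m)/4\rfloor$. For a cubic graph $H$ on $m$ fixed vertices, let $G_H$ consist of $H$, $a$ fixed copies of $K_4$, and at most three isolated vertices. Since $a\sim n/6$, we may assume $d<a$.

As long as the walk avoids $H$, all vertices of $H$ share a cell with the untouched copies of $K_4$. So the coloring is not discrete, and the selected class contains a vertex outside $H$. Hence some walk $\nu$ of length $d$ avoids $H$. It has probability at least $n^{-d}$, and its view depends only on $\nu$.

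For universality with $\delta<n^{-d}$, non-isomorphic graphs $H$ must therefore yield different sequences $\nu$. There are $2^{(3/2+o(1))m\log m}$ labeled cubic graphs on $m$ vertices \cite{bc}, and so at least $2^{(1/2-o(1))m\log m}$ isomorphism types. Comparing with $n^d$ gives $d\geq(1/2-o(1))m=(1/6-o(1))n$.
\end{proof}

\section{Discussion}

The refinement of Theorem~\ref{th:upper} is independent of the target function, and the result needs no ensembling. Like the theorem of \cite{franks}, it concerns expressivity and gives no useful bound on the size of the network. The constants in our proof are also far too large for practical use.

The linear lower bound of Theorem~\ref{th:compatible} uses an exponentially small $\delta$, as the definition of universality permits. We have not determined the best depth of compatible refinements for fixed $\delta$. The leading constants in Theorems~\ref{th:upper}--\ref{th:compatible} also remain open.

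\section{Conclusion}

The least depth at which IRNI can be universal on all $n$-vertex graphs is $\Theta(n/\sqrt{\log n})$. This order is attained in polynomial time and without error. Neither unlimited preprocessing nor a constant error probability can improve it.

\end{document}
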